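# A Short Proof of the Common-Success Coverage Theorem: Common Mass and Missed Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The common-success coverage theorem of Song (2026) determines how many frozen states a learner needs for its failure probability to decay at a prescribed exponential rate. We give a shorter, self-contained proof of all five parts. Its analytic inputs are the nonnegativity of relative entropy and the law of large numbers; no type-class estimate is used. One inequality, linear in the failure probabilities, yields the deterministic converse, the randomized converse and persistent failure. For $M$ states and a world family $\Theta$, it also raises the constant in the randomized converse from $1/(M|\Theta|2^{|\Theta|})$ to $1/|\Theta|$, which is optimal.

## 1. Introduction

A learner observes $n$ samples from an unknown world and keeps one of $M$ states. The state selects a program, and each program works in some worlds and fails in the others. How large must $M$ be for the worst-case failure probability to decay like $e^{-n\gamma}$? Song (2026, Theorem 4) shows that the answer is a covering number $K_\gamma$: each set of worlds with Chernoff information below $\gamma$ must be served in full by one of the $M$ programs. We prove this theorem again, including its finite-sample bounds and its treatment of randomized deployment.

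**Common mass and missed sets.** A list of programs *misses* a set of worlds if each program fails somewhere in the set. The *common mass* of the set is the total mass of the pointwise minimum of its likelihoods. The risk is controlled from both sides by common masses of missed sets, and two choices make this control easy to use. We normalize the minimum to a probability law and compare that law with product laws. We also bound the sum of the failure probabilities rather than their maximum, because a lower bound on the sum survives averaging over lists.

**Contributions.**

1. **Common mass (Section 3).** One two-sided inequality gives both the bound $e^{-nC(H)}$ on the common mass of a set $H$ and the matching exponent (Lemma 2). It replaces the type-class estimates in achievability and in the converse.
2. **Coverage (Section 4).** The three lower bounds, which the original proof treats by different arguments, all follow from Lemma 3(i). The optimal exponent is a finite max–min, so its attainment needs no limiting argument.
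3. **Sharpness and scope (Section 5).** The resulting converse constants are optimal, and the same proof applies to arbitrary observation spaces and menus.

**Inherited and new.** The theorem and its framework are Song's. The reduction of risk to common masses is due to Park and Lee (2026), and Lemma 3 is a direct worst-case version of it. Lemma 2 adapts the passage to a one-letter marginal that Csiszár (1984) used for Sanov's theorem. Drawing random actions in advance is classical (Wald and Wolfowitz, 1951; Kuhn, 1953). What we add is the shorter route through these ideas and the optimal randomized constant. No result from these papers is assumed. Appendix A gives detailed attribution, Appendix B is the complete proof of the theorem, and Appendix C proves the two supplements.

## 2. Operational setting

The set $\Theta$ of *worlds* is finite and nonempty. In world $\theta$, the corpus $x=(x_1,\dots,x_n)$ has the product law $P_\theta^n$, where $P_\theta$ is a law on a finite alphabet $\mathcal X$. The $P_\theta$ are mutually absolutely continuous. After deleting letters of probability zero, we may assume that they have full support.

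The *menu* $\Pi$ is a finite nonempty set of policies. Each policy $\pi$ has a *success region* $\mathrm{Succ}(\pi)\subseteq\Theta$. Song generates the menu from deployment budgets, but its origin plays no role in the theorem. We write $D$ for relative entropy.

**Definition 1 (Coverage objects; Song, 2026).**

1. A set $H\subseteq\Theta$ is *compatible* if some success region contains it. An inclusion-minimal set that is not compatible is *minimally incompatible*.
2. The *difficulty*, or multivariate Chernoff information, of a nonempty $H$ is
$$C(H)=\min_Q\max_{\theta\in H}D(Q\|P_\theta),$$
where $Q$ ranges over laws on $\mathcal X$. For $\gamma>0$, put $\mathcal H_\gamma=\{H\ne\emptyset:C(H)<\gamma\}$.
3. The *coverage number* $K_\gamma$ is the smallest size of a list of policies such that each $H\in\mathcal H_\gamma$ lies in the success region of one of them. It is $\infty$ if there is no such list. Put $K_{0+}=\lim_{\gamma\downarrow0}K_\gamma$.

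By definition, $C$ is nondecreasing under inclusion, and $C(H)=0$ exactly when all worlds in $H$ have the same law.

**Schemes.** A *scheme with $M$ states* specifies, for each $n$, a training kernel $k(w\mid x)$ from corpora to $[M]$ and a law $\rho_w$ on $\Pi$ for each state $w$. Training draws $W\sim k(\cdot\mid x)$, and deployment draws $\pi\sim\rho_W$. Deployment is *deterministic* if $\pi=\phi(W)$ for an *assignment* $\phi:[M]\to\Pi$. All these choices may change with $n$, and computation is unrestricted. The failure probabilities and the risk are
$$F_n(\theta)=\mathbb P_\theta\bigl(\theta\notin\mathrm{Succ}(\pi)\bigr),\qquad R_n=\max_{\theta\in\Theta}F_n(\theta).$$
An exponent $\gamma>0$ is *achievable* if some scheme has $\liminf_n-\frac1n\log R_n\ge\gamma$. Let $E^*(M)$ be the supremum of the exponents achievable with $M$ states, with $\sup\emptyset=0$.

## 3. Common mass

For nonempty $H\subseteq\Theta$, define
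$$\Omega_n(H)=\sum_{x\in\mathcal X^n}\min_{\theta\in H}P_\theta^n(x).$$
The first lemma relates this quantity to difficulty, and the second relates it to risk.

**Lemma 2 (Decay of common mass).** *For every nonempty $H$ and every $n\ge0$, we have $\Omega_n(H)\le e^{-nC(H)}$. Moreover, $-\frac1n\log\Omega_n(H)\to C(H)$.*

The proof (Appendix B.1) normalizes the minimum to a law $\mu$. The bound comes from $D(\mu\|Q^n)\ge0$, with $Q$ the marginal of $\mu$. The matching exponent comes from $D(Q^n\|\mu)\ge0$, with $Q$ a minimizer in the definition of $C(H)$.

An assignment $\phi$ *misses* $H$ if $H\not\subseteq\mathrm{Succ}(\phi(w))$ for every $w\in[M]$. Put
$$T_n=\min\bigl\{(n+1)^{|\mathcal X|},\,2^{|\Theta|}\bigr\}.$$

**Lemma 3 (Missed sets).** *Fix $n\ge0$ and deploy according to an assignment $\phi$.*

*(i) For every training kernel and every set $H$ missed by $\phi$,*
$$\sum_{\theta\in H}F_n(\theta)\ge\Omega_n(H).$$

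*(ii) Some deterministic training rule satisfies*
$$R_n\le T_n\max\{\Omega_n(H):\phi\text{ misses }H\},$$
*where an empty maximum is $0$.*

The rule in (ii) stores the state whose likeliest failing world is least likely (Appendix B.2).

## 4. The coverage theorem

**Theorem 4 (Common-success coverage).** *In the setting of Section 2, fix $\gamma>0$ and $M\ge1$. Let $\kappa=\min(M,|\Theta|)$ for deterministic deployment and $\kappa=|\Theta|$ for randomized deployment.*

*(a) Achievability. If $K_\gamma\le M$, some scheme with $M$ states and deterministic deployment has $R_n\le T_ne^{-n\gamma}$ for all $n\ge0$.*

*(b) Converse. If $K_\gamma>M$, then for every scheme with $M$ states and all $n\ge0$,*
$$R_n\ge\frac1\kappa\min_{H\in\mathcal H_\gamma}\Omega_n(H),\qquad\text{and}\qquad-\frac1n\log\Omega_n(H)\to C(H)\ \text{ for each }H\in\mathcal H_\gamma.$$

*(c) Exponent and capacity. With $M$ states, $\gamma$ is achievable exactly when $K_\gamma\le M$. Thus*
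$$E^*(M)=\sup\{\gamma>0:K_\gamma\le M\},$$
*and the supremum is attained if it is positive and finite. The least number of fully readable frozen bits that achieves $\gamma$ is $\lceil\log_2K_\gamma\rceil$. If $M\ge K_{0+}$, some positive exponent is achievable, so the risk can tend to zero. If $M<K_{0+}$, every scheme has $R_n\ge1/\kappa$ for all $n$.*

*(d) Unlimited memory. For $M\ge|\Pi|$,*
$$E^*(M)=\min\{C(G):G\text{ minimally incompatible}\},$$
*where the minimum is $\infty$ if $\Theta$ is compatible.*

*(e) Zero data and persistent failure. If $\Theta$ is compatible, zero frozen bits give $R_n=0$ for all $n\ge0$. If $H$ is incompatible and $C(H)=0$, every scheme has $R_n\ge1/|H|$, whatever $n$, $M$ and the computational resources.*

*Proof outline (Appendix B.3).* Part (a) combines Lemma 3(ii) with Lemma 2. The lower bounds in (b) and (e) are Lemma 3(i), averaged over an assignment drawn before training. Parts (c) and (d) follow by maximizing, over assignments, the least difficulty of a missed set.

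**Relation to the original statement.** Song's theorem has $(n+1)^{|\mathcal X|}$ in place of $T_n$, and $\eta_\Theta/M$ in place of $1/\kappa$. There $\eta_\Theta=1$ for deterministic deployment and $\eta_\Theta=(|\Theta|2^{|\Theta|})^{-1}$ for randomized deployment. The statements otherwise agree. Since $T_n\le(n+1)^{|\mathcal X|}$ and $1/\kappa\ge\eta_\Theta/M$, Theorem 4 contains every assertion of the original.

**What becomes simpler.** Table 1 compares the two proofs. Ours counts vectors of letter frequencies once, and only to recover the prefactor $(n+1)^{|\mathcal X|}$.

| Step | Song (2026, Appendices C.1–C.2) | Here |
|---|---|---|
| Exponent of the common mass | Cited upper and lower bounds on type-class sizes; approximation of the optimal law by types | $D\ge0$ and the law of large numbers |
| Achievability | A tail bound for the empirical type | The common-mass bound already proved |
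| Randomized converse | A failure threshold, two union bounds and extraction of a deterministic cover | Average of the deterministic inequality |
| Persistent failure | A separate argument on the law of $W$ | The same inequality |
| Attainment of $E^*(M)$ | Left-continuity of $\gamma\mapsto\mathcal H_\gamma$ | A maximum over a finite set |

*Table 1: Ingredients of the two proofs.*

## 5. Sharpness and scope

The next two results are not needed for Theorem 4. Their proofs are in Appendix C.

**Proposition 5 (Optimal converse constants).** *For every $M$ and every size of $\Theta$, there is an instance in which the bound in Theorem 4(b) is attained at every $n$, for each kind of deployment.*

**Proposition 6 (General observations and menus).** *Keep $\Theta$ finite. Allow arbitrary laws on a measurable space and any nonempty menu. Define $C(H)\in[0,\infty]$ by an infimum over $Q$, and $\Omega_n(H)$ by integrating the minimum of the densities. Then Theorem 4 holds with $T_n=2^{|\Theta|}$ and with $|\Pi|$ in (d) read as the number of distinct success regions.*

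**Scope.** These statements concern the failure probability $R_n$. We do not revisit Song's oracle-relative regret bounds or structured models. The finiteness of $\Theta$ matters: by Proposition 5, the randomized converse has no positive constant that is uniform in the number of worlds.

## Appendix A. Attribution and related work

| Result | Earlier source | Status here |
|---|---|---|
| Lemma 2 | Chernoff (1952) for two laws; Mishra et al. (2024) for several, in Hellinger-transform form | Known result; short proof by the entropy method |
| Lemma 3 | Park and Lee (2026, Section V); Edmonds and Fulkerson (1970) | Known reduction; direct worst-case proof |
| Theorem 4 | Song (2026), including the choice of one witness per state and the observation that one may optimize over $M$-element submenus | Simpler proof |
| Constant $1/\lvert\Theta\rvert$; Proposition 5 | Advance randomization (Wald and Wolfowitz, 1951; Kuhn, 1953) | This paper |
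| Proposition 6 | Park and Lee (2026) already allow general observations for the Bayes exponent | By-product of the proof |

*Table 2: Attribution.*

**Decision problems.** Torgersen (1981) expressed the error exponent of confidence sets of fixed size through Hellinger transforms. Park and Lee (2026) treat all finite Bayesian decision problems. They reach common masses through the bottleneck theorem and then quote the exponent from Mishra et al. (2024), whose proof uses an exponential family and calculus on the simplex of weights. Deducing Theorem 4 along that route also requires a minimax identity to reach the divergence form of $C(H)$, and an argument for randomized deployment. Lemma 2 works with the divergence form directly.

**The entropy method.** Csiszár (1984) bounds the probability of a convex set of empirical laws by conditioning on it and taking a marginal; see also Balsubramani (2020) and Yu (2022). We apply this idea to the normalized minimum of several likelihoods, so that one marginal serves all the worlds at once. Inequality (2) below is a form of the Gibbs–Bogoliubov inequality. Its right half is a standard change of measure, and Ji et al. (2025) use an auxiliary hypothesis similarly for converses in hypothesis exclusion.

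## Appendix B. Proofs for the coverage theorem

### B.1. Decay of common mass

*Proof of Lemma 2.* Since $\Omega_0(H)=1$, let $n\ge1$. Write $\Omega=\Omega_n(H)$ and define the law $\mu(x)=\min_{\theta\in H}P_\theta^n(x)/\Omega$. For a law $Q$ on $\mathcal X$, put
$$\Lambda_Q(x)=\max_{\theta\in H}\sum_{i=1}^n\log\frac{Q(x_i)}{P_\theta(x_i)}=\log\frac{Q^n(x)}{\mu(x)}-\log\Omega.\tag{1}$$
The inequalities $D(\mu\|Q^n)\ge0$ and $D(Q^n\|\mu)\ge0$ say that
$$\mathbb E_\mu\Lambda_Q\ \le\ -\log\Omega\ \le\ \mathbb E_{Q^n}\Lambda_Q.\tag{2}$$

The law $\mu$ is invariant under permutations of the coordinates, so they share one marginal. Take $Q$ to be this marginal in the left inequality. The mean of a maximum is at least the maximum of the means, so
$$-\log\Omega\ \ge\ n\max_{\theta\in H}D(Q\|P_\theta)\ \ge\ nC(H).$$

In the right inequality, take a $Q$ attaining $C(H)$. Under $Q^n$, the variable $\Lambda_Q/n$ is the maximum of finitely many averages of bounded i.i.d. variables. By the law of large numbers and bounded convergence, its mean tends to $\max_{\theta\in H}D(Q\|P_\theta)=C(H)$. The two bounds give the limit. ∎

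### B.2. Missed sets

*Proof of Lemma 3.* Write $A_w=\mathrm{Succ}(\phi(w))$.

(i) Each $H\setminus A_w$ is nonempty and $\sum_wk(w\mid x)=1$. Hence
$$\sum_{\theta\in H}F_n(\theta)=\sum_x\sum_wk(w\mid x)\sum_{\theta\in H\setminus A_w}P_\theta^n(x)\ \ge\ \sum_x\min_{\theta\in H}P_\theta^n(x).$$

(ii) If some $A_w=\Theta$, always store $w$. Otherwise let $\theta_w(x)$ maximize $P_\theta^n(x)$ over $\theta\notin A_w$, and store a state $W$ minimizing $P^n_{\theta_w(x)}(x)$ over $w$. Break ties by fixed orders. The set $H(x)=\{\theta_1(x),\dots,\theta_M(x)\}$ is missed by $\phi$. Whenever $\theta\notin A_W$,
$$P_\theta^n(x)\ \le\ P^n_{\theta_W(x)}(x)=\min_{\theta'\in H(x)}P_{\theta'}^n(x).$$
So the corpora with $H(x)=H$ contribute at most $\Omega_n(H)$ to $F_n(\theta)$. Finally, $H(x)$ is a subset of $\Theta$ determined by the letter counts of $x$, so it takes at most $T_n$ values. ∎

### B.3. Proof of Theorem 4

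By Definition 1, $K_\gamma\le M$ exactly when some assignment misses no member of $\mathcal H_\gamma$. With $\min\emptyset=\infty$, this reads
$$K_\gamma\le M\iff\gamma\le E(M):=\max_{\phi:[M]\to\Pi}\ \min\{C(H):\phi\text{ misses }H\}.\tag{3}$$

For randomized deployment, draw $\phi(w)\sim\rho_w$ for every $w$ in advance, independently of the corpus and of training, and then run $\phi(W)$. The joint law of $(x,W,\pi)$ is unchanged. Therefore
$$F_n(\theta)=\mathbb E_\phi F_n^\phi(\theta)\qquad\text{for every }\theta,\tag{4}$$
where $F_n^\phi$ is the failure probability under the same training kernel and the fixed assignment $\phi$.

**(a)** By (3), some $\phi$ misses only sets with $C(H)\ge\gamma$. These have $\Omega_n(H)\le e^{-n\gamma}$ by Lemma 2. Apply Lemma 3(ii).

**(b)** The limit is in Lemma 2. Put $b_n=\min_{H\in\mathcal H_\gamma}\Omega_n(H)$. By (3), every assignment $\phi$ misses some member of $\mathcal H_\gamma$. From that member keep one failing world for each state. This gives a missed set $H_\phi\in\mathcal H_\gamma$ with $|H_\phi|\le\min(M,|\Theta|)$, and Lemma 3(i) gives
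$$\sum_{\theta\in H_\phi}F_n^\phi(\theta)\ge b_n.$$
For deterministic deployment, the left side is at most $\min(M,|\Theta|)R_n$. For randomized deployment, extend the sum to $\Theta$ and average over $\phi$. By (4), we get $|\Theta|R_n\ge\sum_{\theta\in\Theta}F_n(\theta)\ge b_n$.

**(c)** If $K_\gamma\le M$, then (a) achieves $\gamma$. Otherwise, by (b) and the finiteness of $\mathcal H_\gamma$, every scheme has
$$\limsup_n-\tfrac1n\log R_n\le\max_{H\in\mathcal H_\gamma}C(H)<\gamma.$$
By (3), the achievable exponents are thus the real numbers $\gamma$ with $0<\gamma\le E(M)$. This proves $E^*(M)=E(M)$, the stated formula and attainment. Since $B$ readable bits give $M=2^B$ states, the bit count follows.

For all small $\gamma>0$, the family $\mathcal H_\gamma$ consists of the sets with $C(H)=0$. Then $K_\gamma=K_{0+}$. Also $b_n=1$, because the laws within each such set coincide. The two claims about $K_{0+}$ are (a) and (b) at such a $\gamma$.

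**(d)** Every assignment misses all incompatible sets, and one that lists the whole menu misses no others. So for $M\ge|\Pi|$, the value $E(M)$ is the least difficulty of an incompatible set, or $\infty$ if there is none. As $C$ is monotone, only minimally incompatible sets matter.

**(e)** If $\Theta$ is compatible, use a single state whose policy serves all of $\Theta$. An incompatible $H$ is missed by every assignment. If also $C(H)=0$, then Lemma 3(i) and (4) give
$$|H|\,R_n\ge\sum_{\theta\in H}F_n(\theta)\ge\Omega_n(H)=1.\qquad∎$$

## Appendix C. Proofs for sharpness and scope

*Proof of Proposition 5.* Give all worlds the same law. For each $\theta$, include one policy with success region $\Theta\setminus\{\theta\}$. Then $K_\gamma=\infty$, and $\Omega_n(H)=1$ for all $n$ and all nonempty $H$.

Deploying a uniformly random policy gives $R_n=1/|\Theta|$. For deterministic deployment, assign distinct policies to $\min(M,|\Theta|)$ states and let training choose uniformly among these states. This gives $R_n=1/\min(M,|\Theta|)$. ∎

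*Proof of Proposition 6.* A policy enters the problem only through its success region. Keeping one policy per region therefore makes the menu finite.

Take densities $p_\theta$ with respect to $\sum_\theta P_\theta$. Appendix B.2 holds with integrals in place of sums over $x$: the training rule is measurable, and $H(x)$ takes at most $2^{|\Theta|}$ values. By Pinsker's inequality, $\sup_A|Q(A)-P(A)|\le\sqrt{D(Q\|P)/2}$, the condition $C(H)=0$ still forces the laws in $H$ to coincide. Thus Appendix B.3 applies once Lemma 2 is checked for $n\ge1$; part (a) is trivial at $n=0$.

Call $Q$ *admissible* if $D(Q\|P_\theta)<\infty$ for all $\theta\in H$. Such a $Q$ has a density $q$, and each $\log(q/p_\theta)$ is $Q$-integrable.

The bound $\Omega\le e^{-nC(H)}$ is trivial if $\Omega=0$. Otherwise $\mu\le P_\theta^n/\Omega$ for each $\theta\in H$. Its marginal then satisfies $Q\le P_\theta/\Omega$ and is admissible. Identity (1) holds $\mu$-almost surely with integrable terms, so the left half of (2) gives the bound as before. This also proves the limit when $C(H)=\infty$.

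If $C(H)<\infty$, take any admissible $Q$. Every $p_\theta$ with $\theta\in H$ is positive $Q$-almost surely. Hence $\Omega>0$, and (1) holds $Q^n$-almost surely. The right half of (2) and the law of large numbers in $L^1$ give
$$\limsup_n-\tfrac1n\log\Omega_n(H)\le\max_{\theta\in H}D(Q\|P_\theta).$$
Taking the infimum over admissible $Q$ completes the proof. ∎
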